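# FOURTH-ROOT TREE SEARCH FOR RANDOM QUADRATIC ASSIGNMENT PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a tree-search algorithm that solves every quadratic assignment problem exactly, in polynomial storage, and whose expected running time on random problems is at most $(n!)^{1/4+o(1)}$. The bound holds when the cost coefficients, or the flows and distances of a symmetric Koopmans–Beckmann problem, are drawn independently from fixed, bounded, nondegenerate distributions. In both models the exponent 1/4 is best possible among searches that select partial assignments without reading the interactions between unassigned plants.

We then show that the same exponent suffices for every problem generated from a uniformly random hidden assignment by conditionally independent pairwise observations with known laws. For any distance matrix and any such noise, the posterior distribution can be sampled, with expected total variation error at most $\varepsilon$, in time $(n!)^{1/4+\varepsilon}$ for large $n$. This result extends to interactions among any fixed number of assignments.

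## I. INTRODUCTION

In the quadratic assignment problem, $n$ plants are to occupy $n$ locations, and a cost $s_{ik}(j,q)$ is incurred when plants $i$ and $k$ are placed at $j$ and $q$. We seek a permutation $\pi$ that minimizes

$$Z(\pi)=\sum_{i<k}s_{ik}(\pi(i),\pi(k)).\tag{1}$$

In the Koopmans–Beckmann problem, $s_{ik}(j,q)=f_{ik}d_{jq}$ is the product of a flow and a distance.

Pierce and Crowston [15] call a procedure *reliable* if, run to completion, it always produces an optimum. They organized reliable tree searches into three classes and left open how efficient such searches can be. Bounds have since become much stronger; see [12] for a recent solver based on semidefinite programming. Guarantees on the amount of search have improved far less.

The status of these guarantees is as follows. Under the exponential time hypothesis, no algorithm takes time $(n!)^{o(1)}$ in the worst case [6]. For polynomially bounded integer costs, the method of Williams [22], applied after guessing a division of the locations into thirds, takes time $(n!)^{\omega/3+o(1)}$ and superexponential storage. Here $\omega\ge2$ is the exponent of matrix multiplication. For random costs all assignments have asymptotically the same value [4], yet Dyer, Frieze and McDiarmid [9] showed that certain branch and bound algorithms still take more than exponential time. We know of no exponent smaller than $\omega/3$ for either of the two standard random models.

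**Model I.** The coefficients $s_{ik}(j,q)$, $i<k$, $j\ne q$, are independent and identically distributed.

**Model II.** $s_{ik}(j,q)=f_{ik}d_{jq}$ with $d_{jq}=d_{qj}$. All flows and distances are independent, the flows having one distribution and the distances another. Taillard's uniform test problems [18] are of this type.

The distributions are fixed, bounded and nondegenerate, and their means and variances are known. Arithmetic operations have unit cost.

In Sections II and III we solve both models reliably in expected time $(n!)^{1/4+o(1)}$. The algorithm computes no bound on the cost of completing a partial assignment. It requires instead that a good solution be built in an order in which it is good at every stage. In Section IV we prove a matching lower bound for a class of searches that includes this one.

In Section V we drop the assumption of identical distributions and consider data generated from a hidden assignment. A random fraction $\delta$ of the plants accounts for at most a fraction $\delta$ of the information in the data. The interactions among those plants already supply at least a fraction $\delta^2$ of it. Search has to make up only the difference, and $\delta-\delta^2\le1/4$.

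Several ingredients come from earlier work. The tree of Section II adapts Uno's method for listing dense subgraphs [20]. The closest precedent for the exponent is the $n^{k/4+O(1)}$ complexity, for bounded-depth circuits, of detecting a clique of fixed size $k$ in a random graph at its threshold, due to Rossman [16] and Amano [3]. Du, Gong and Huang [8] studied the optimal alignment of two independent random graphs, and showed that in the dense case online algorithms attain a fraction $\sqrt{8/9}$ of the optimal gain and no more. Other debts are noted where they arise.

## II. A SINGLE-ASSIGNMENT ALGORITHM

We first replace costs by standardized gains. In Model I let $g_{ik}(j,q)$ be $-s_{ik}(j,q)$, shifted and scaled to have mean 0 and variance 1. In Model II standardize $-f_{ik}$ and $d_{jq}$ in the same way, obtaining $\xi_{ik}$ and $\tilde d_{jq}$, and let $g_{ik}(j,q)=\xi_{ik}\tilde d_{jq}$.

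For a partial assignment $\sigma$, let $G(\sigma)$ be the sum of the gains over pairs of assigned plants. Minimizing (1) is equivalent to maximizing $G$ over permutations. In Model II this is because the sum of the distances used does not depend on the permutation. Write $G^*$ for the maximum, and put

$$L=\log n!,\qquad N=\binom n2,\qquad T=\sqrt{2NL}.$$

Given a target $t$, call an assignment $\sigma$ of any $m$ plants *admissible* if

$$G(\sigma)\ge t\binom m2\Big/N.\tag{2}$$

The *share* of an assigned plant is the sum of its gains with the other assigned plants. The *parent* of $\sigma$ is obtained by removing a plant of least share, ties being broken by index.

**LEMMA 1:** The parent of an admissible assignment is admissible.

**PROOF:** For $m=1$ this is immediate. For $m\ge2$ the shares sum to $2G(\sigma)$, so the parent has gain at least $(1-2/m)G(\sigma)$. Finally, $(1-2/m)\binom m2=\binom{m-1}2$. ∎

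The admissible assignments therefore form a tree $\mathcal T(t)$ rooted at the empty assignment. Its nodes on level $n$ are exactly the permutations with $G\ge t$. To find the children of a node we examine its at most $n^2$ extensions by one plant, retaining those that are admissible and have that node as parent. A depth-first traversal takes polynomial storage and polynomial time per node.

**ALGORITHM.** Traverse $\mathcal T(t)$ for $t=T,(1-1/n)T,(1-2/n)T,\dots,0$. Stop after the first complete traversal that reaches level $n$, and return the best permutation found in it. If no traversal reaches level $n$, enumerate all permutations.

By Lemma 1 the procedure is reliable on every input. Its last traversal visits all optimal solutions.

To illustrate the tree, take the four-plant example of [15], subtract 18 from the flows and 4.5 from the distances, and omit the scaling. Then $Z=486-G$, and the optimum $Z=403$ has $G=83$. Its shares are 57, 53.5, 29.5 and 26. Removing plant 4 and then plant 3 leaves gains of 57 and 25. With $t=83$, condition (2) requires only $83/2$ and $83/6$.

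## III. THE SIZE OF THE TREE

**THEOREM 1:** In Models I and II, the expected running time of the algorithm is at most $(n!)^{1/4+o(1)}$.

We treat the models together. Let $\xi$ be the vector of all gains in Model I, and the vector $(\xi_{ik})$ in Model II. Its coordinates are independent and bounded, and each belongs to one pair of plants.

For sets of plants $S$ and $U$, let $E(S,U)$ be the set of unordered pairs $\{i,k\}$ with $i\in S$, $k\in U$ and $i\neq k$. For $E$ of this form, write the gain of $\pi$ on the pairs in $E$ as

$$G_E(\pi)=\langle\xi,v_E(\pi)\rangle .$$

We omit $E$ when it contains all pairs. Let $a_E(\pi,\pi')$ count the pairs in $E$ on both of whose members $\pi$ and $\pi'$ agree. We shall use

$$|\langle v_E(\pi),v_E(\pi')\rangle-a_E(\pi,\pi')|\le n^{7/4}\quad\text{for all }E,\pi,\pi'.\tag{3}$$

In Model I the left side is zero. In Model II the inner product is a sum of products of two standardized distances, each distance appearing in at most two terms. Its mean is within $n/2$ of $a_E$, the difference coming from transposed pairs. By the bounded differences inequality [14], and a union bound over at most $4^n(n!)^2$ choices, (3) fails with probability $e^{-\Omega(n^{3/2})}$.

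The algorithm never takes more than $e^{L+O(n)}$ steps, so this failure contributes negligibly to the expected time. In this section and the next we therefore fix distances satisfying (3).

Put $\beta=T/N$, so that $\beta T=\beta^2N=2L$ and $\beta=O(\sqrt{\log n/n})$. A bounded standardized variable has logarithmic moment generating function $s^2/2+O(|s|^3)$ near zero. Hence, if $w$ has $O(n^2)$ nonzero coordinates, each of size $O(\beta)$,

$$\log \mathbb E e^{\langle\xi,w\rangle}=\tfrac12\|w\|^2+O(n).\tag{4}$$

The error in (3), multiplied by $\beta^2$, is also $O(n)$.

Let $P_\pi$ be the law of $\xi$ reweighted by $e^{\beta G(\pi)}$. From (3) and (4),

$$\frac{dP_\pi}{dP}=e^{\beta G(\pi)-L+O(n)},\qquad 
\log\mathbb E_\pi e^{\langle\xi,w\rangle}=\beta\langle v(\pi),w\rangle+\tfrac12\|w\|^2+O(n).\tag{5}$$

Taking $w=\pm(\kappa/2)\beta v_E(\pi)$ and applying Markov's inequality gives, uniformly for $0<\kappa\le1$,

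$$P_\pi\big(|\beta G_E(\pi)-2L|E|/N|\ge\kappa L\big)\le e^{-\kappa^2L/4+O(n)}.\tag{6}$$

We shall also use $m!\le e^{mL/n}$ for $m\le n$.

To bound the expected time, we need a low optimum to be much less likely than $1/n!$. The next proof combines a second moment with concentration, as in Frieze [10]. It then sharpens the concentration by averaging nearly orthogonal solutions, as Subag [17] does for spin glasses.

**LEMMA 2:** For fixed $\eta>0$ and large $n$, $P(G^*<(1-\eta)T)\le e^{-2L}$.

**PROOF:** Fix an integer $K$ and put $w_0=\lfloor n/K\rfloor$. Divide $\{1,\dots,n\}$ into at most $K+1$ intervals of length at most $w_0$. For $0\le c<K$, let $\Pi_c$ consist of the permutations $i\mapsto h(i)+cw_0 \pmod n$, where $h$ preserves each interval. Then $|\Pi_c|\ge n!/(K+1)^n$, and permutations from different classes agree nowhere.

Take $\kappa=(\log n)^{-1/3}$ and $t=(1-\kappa/2)T$. By (6), the event $|\beta G(\pi)-2L|<\kappa L$ has $P_\pi$-probability at least 1/2. By (5),

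$$P(G(\pi)\ge t)\ge e^{-L-o(L)}.$$

Thus the number $X$ of $\pi\in\Pi_c$ with $G(\pi)\ge t$ satisfies $\mathbb EX\ge e^{-o(L)}$.

If $\pi$ and $\pi'$ agree on $\alpha n$ plants, then (4) with $w=\beta(v(\pi)+v(\pi'))/(1+\alpha^2)$ gives

$$P(G(\pi)\ge t,\ G(\pi')\ge t)\le e^{-2L/(1+\alpha^2)+o(L)}.$$

There are at most $2^ne^{(2-\alpha)L}$ such pairs, and

$$2-\alpha-\frac2{1+\alpha^2}=-\frac{\alpha(1-\alpha)^2}{1+\alpha^2}\le0 .$$

Hence $\mathbb EX^2\le e^{o(L)}$, and $P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\ge e^{-o(L)}$.

Talagrand's inequality [19] states that a convex $A$-Lipschitz function of independent variables in $[-b,b]$ differs from its median by $s$ or more with probability at most $4e^{-s^2/(16b^2A^2)}$. The function $G_c=\max_{\Pi_c}G$ is convex and $\sqrt{2N}$-Lipschitz in $\xi$. It reaches $t$ with probability at least $e^{-o(L)}$, so its median is at least $(1-o(1))T$. By the same inequality, $G_c\ge(1-\eta/2)T$ with probability tending to one.

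It follows that $\bar G=K^{-1}\sum_cG_c$ has median at least $(1-\eta/2)T$. This function is a maximum of linear functions with coefficient vectors $K^{-1}\sum_cv(\pi_c)$, $\pi_c\in\Pi_c$. By (3) their squared lengths are at most $N/K+n^{7/4}\le2N/K$. Since $G^*\ge\bar G$,

$$P(G^*<(1-\eta)T)\le4e^{-\eta^2KL/(64b^2)}.$$

A sufficiently large $K$ completes the proof. ∎

**PROOF OF THEOREM 1:** Fix a small $\eta>0$ and put $\theta=1-2\eta$. By Lemma 2, problems with $G^*<(1-\eta)T$ contribute $o(1)$ to the expected time. For all other problems, each of the at most $n+1$ trees traversed is contained in $\mathcal T(\theta T)$.

There are $\binom nm^2m!\le4^ne^{\delta L}$ assignments of $m=\delta n$ plants. Apply (4) with $w=\theta\beta v_E$, where $E$ is the set of assigned pairs. It shows that each assignment is admissible for $\theta T$ with probability at most $e^{-\theta^2\delta^2L+O(n)}$. Consequently

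$$\mathbb E|\mathcal T(\theta T)|\le\exp\Big(L\max_\delta(\delta-\theta^2\delta^2)+O(n)\Big)\le e^{L/(4\theta^2)+O(n)}.$$

Since $\eta$ is arbitrary, the theorem follows. ∎

## IV. A MATCHING LOWER BOUND

Test (2) uses only interactions among assigned plants. One might hope to do better by comparing nodes with one another, or by solving the linear assignment problem formed by the interactions of assigned with unassigned plants. We now allow all such devices, with unlimited computation. The model is in the spirit of the priority branching trees of Alekhnovich et al. [2].

Let $\mathcal A$ be a set with $\log|\mathcal A|=o(L)$. A *selection rule* forms a list $\mathcal L(S,a)$ of assignments of $S$, for each set $S$ of $\lfloor n/2\rfloor$ plants and each $a\in\mathcal A$. The list may depend on all the data except the coefficients (in Model II, the flows) of pairs of plants both outside $S$.

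Our conclusion will hold for all $S$ and $a$ simultaneously. The order of the plants may therefore depend on the entire problem. So may the value of $a$, which can carry such information as a target or a rounded incumbent cost. The middle levels of the trees of Section II are formed by a selection rule.

**THEOREM 2:** For every $\varepsilon\in(0,1/4)$ there is an $\eta>0$ with the following property in Models I and II. If the lists of a selection rule have size at most $(n!)^{1/4-\varepsilon}$, then, with probability tending to one, every completion of every listed assignment has gain less than $(1-\eta)T$. In particular, with probability tending to one, none is optimal.

**PROOF:** Put $\kappa=\varepsilon/5$ and $\eta=\kappa^2/16$. Fix $S$, with complement $\bar S$. For $U\subseteq\bar S$ and an assignment $\sigma$ of $S$, define

$$C_U(\pi)=\beta G_{E(S,U)}(\pi),\qquad D(\pi)=\beta G_{E(\bar S,\bar S)}(\pi),$$

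$$\nu(\sigma)=\#\{\pi'\text{ completing }\sigma:\ C_{\bar S}(\pi')\ge(1-\kappa)L\}.$$

Call $(\pi,S)$ *regular* if

$$C_{\bar S}(\pi)\ge(1-\kappa)L,\qquad \nu(\pi|_S)\le e^{3\kappa L},\qquad D(\pi)\ge(\tfrac12-\kappa)L.\tag{7}$$

We first show that

$$P_\pi\big((\pi,S)\text{ is not regular}\big)\le e^{-\kappa^2L/4+O(n)}.\tag{8}$$

We have $|E(S,U)|/N=|U|/n+O(1/n)$ and $|E(\bar S,\bar S)|/N=1/4+O(1/n)$. Thus (6) gives the required bound for the first and third conditions in (7). With a union over $U$, it gives the same bound for the failure of the event

$$\mathcal E:\quad C_U(\pi)\le(2|U|/n+\kappa)L\ \text{ for all }U\subseteq\bar S.$$

Suppose that $\mathcal E$ holds, and that $\pi'$ is counted by $\nu(\pi|_S)$ and differs from $\pi$ exactly on $W\subseteq\bar S$. Then

$$C_W(\pi')=C_{\bar S}(\pi')-C_{\bar S\setminus W}(\pi)\ge(2|W|/n-2\kappa)L-O(n).\tag{9}$$

Since $a_{E(S,W)}(\pi,\pi')=0$, (3) and (5) give $\log\mathbb E_\pi e^{C_W(\pi')}=|W|L/n+O(n)$. Inequality (9) therefore has $P_\pi$-probability at most $e^{-|W|L/n+2\kappa L+O(n)}$. For each $W$ there are at most $|W|!\le e^{|W|L/n}$ choices of $\pi'$. Hence

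$$\mathbb E_\pi[\nu(\pi|_S)1_{\mathcal E}]\le e^{2\kappa L+O(n)},$$

and Markov's inequality completes the proof of (8).

By (5) and (8),

$$P\big(G(\pi)\ge(1-\eta)T,\ (\pi,S)\text{ not regular}\big)\le e^{-L+2\eta L-\kappa^2L/4+O(n)}.$$

Summing over $\pi$ and $S$ shows that, with probability tending to one, every permutation of gain at least $(1-\eta)T$ is regular for every $S$.

Now fix $S$ and $a$, and condition on all the data that the rule may read. These determine the list and the first two conditions in (7). At most $e^{(1/4-\varepsilon+3\kappa)L}$ completions of listed assignments satisfy those two conditions.

For each such completion, $D(\pi)$ depends only on unread data. By (4), it satisfies the third condition with probability at most $e^{-L/4+\kappa L+O(n)}$. The probability that the list has a regular completion is therefore at most $e^{-\kappa L+O(n)}$. A union over $S$ and $a$ proves the first assertion, and Lemma 2 gives the second. ∎

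## V. PROBLEMS WITH A HIDDEN ASSIGNMENT

We now allow arbitrary structure in the coefficients, and suppose that the data are generated from an unknown assignment. We also allow interactions among three or more plants, a possibility raised in [15].

Let $\Omega$ be either the set of permutations or the set of all maps from the plants to $\{1,\dots,Q\}$, $Q\ge2$. Put $L=\log|\Omega|$, and let $x$ be uniform on $\Omega$. For each nonempty set $e$ of at most $r$ plants we observe a variable $Y_e$. Given $x$, the observations are independent, and $Y_e$ has a known probability function or density $W_e(\cdot\mid x_e)$, which can be evaluated at unit cost. Nothing else is assumed about the $W_e$.

The posterior distribution $\mu$ of $x$ is proportional to $e^{-Z(x)}$, where

$$Z(x)=-\sum_e\log W_e(Y_e\mid x_e).$$

For permutations and pairwise observations this cost has the form (1). Define

$$\iota=L+\log\mu(x)\le L,\qquad c_r=\max_{0\le\delta\le1}(\delta-\delta^r)=(1-1/r)\,r^{-1/(r-1)}.$$

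The mean of $\iota$ is the mutual information of $x$ and $Y$. When $\iota$ is concentrated near $J$, importance sampling from the uniform distribution needs about $e^J$ trials [5]. Since $c_2=1/4$, the next theorem replaces this by its fourth root, up to a factor $e^{\varepsilon L}$.

**THEOREM 3:** Fix $r\ge2$ and $\varepsilon>0$. There are a randomized algorithm and an integer $n_0$ such that the following holds for every model above with $n\ge n_0$ and every $J\in[0,L]$. Given $Y$ and $J$, the algorithm uses at most $e^{c_rJ+\varepsilon L}$ operations, and the conditional law $\hat\mu$ of its output satisfies

$$\mathbb E\,\|\hat\mu-\mu\|_{TV}\le\varepsilon+2P(\iota>J).$$

In particular, $|\Omega|^{c_r+\varepsilon}$ operations always suffice for expected error at most $\varepsilon$.

We may assume $\varepsilon\le1/2$. Divide the plants into $K$ blocks of nearly equal size, where $K$ is a large constant depending only on $r$ and $\varepsilon$. All asymptotic estimates below are uniform over the models.

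For a union of blocks $S$, let $Y_S$ consist of the observations with $e\subseteq S$. Let $e^{\ell(S)}$ be the number of assignments of $S$, and put

$$\gamma_S(\sigma)=e^{-\ell(S)}\prod_{e\subseteq S}W_e(Y_e\mid\sigma_e),\qquad \Lambda_S=\sum_\sigma\gamma_S(\sigma).$$

Given an order of the blocks, let $S_j$ be the union of the first $j$, and let $\delta_j=j/K$. Then $\ell(S_j)\le\delta_jL+o(L)$. Write $\gamma_j,\Lambda_j$ for the quantities at $S_j$, and $\mu_j$ for the marginal of $\mu$ on $S_j$. We evaluate $\gamma_j$ and $\mu_j$ at complete assignments by restriction. With $\gamma=\gamma_K$ and $\Lambda=\Lambda_K$, we have $\mu=\gamma/\Lambda$.

### Good orders

Put $C=(2/\varepsilon)^r$ and $p_0=\varepsilon/(2C)$. Consider two conditions on an order:

$$\Lambda_j\,\mu(x)^{\delta_j}\le e^{c_rJ+2\varepsilon L}\gamma_j(x)\qquad(1\le j\le K),\tag{10}$$

$$\mu_j(x)\le e^{2\varepsilon L}\mu(x)^{\delta_j}\qquad(1\le j\le K).\tag{11}$$

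Call $(x,Y)$ *good* if at least a fraction $p_0$ of the orders satisfy (10), and at most a fraction $\varepsilon p_0$ violate (11).

**LEMMA 3:** The probability that $(x,Y)$ is not good is at most $P(\iota>J)+o(1)$.

**PROOF:** We use versions of Han's entropy inequality [11] that hold for individual outcomes. Let $h(A\mid B)$ be minus the logarithm of the conditional probability or density of the observed value of $A$, given that of $B$. Put $t=\sqrt n$. Each of the inequalities

$$h(A\mid B,B')\le h(A\mid B)+t,\qquad h(A\mid B)\le\log k+t\tag{12}$$

fails with probability at most $e^{-t}$, where in the second $A$ takes at most $k$ values. This is Markov's inequality, since $\mathbb E[p(A\mid B)/p(A\mid B,B')]\le1$ and $\mathbb E[1/p(A\mid B)]\le k$. The number of instances of (12) used below depends only on $K$. We may thus assume that they all hold, and that $\iota\le J$.

Define

$$u(S)=h(x_S\mid Y),\qquad \phi(S)=h(Y_S)-h(Y_S\mid x)=\ell(S)-\log\frac{\Lambda_S}{\gamma_S(x)}.$$

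Then $\phi(S)\le L$. For the set of all plants, $u=L-\iota$ and $\phi=\iota$.

For a block $b$ of $S$ we have $u(S)-u(S-b)=h(x_b\mid x_{S-b},Y)$. By (12), this lies in $[0,2L/K]$. It also exceeds by at most $t$ the same expression conditioned only on $Y$ and the blocks of $S$ with smaller index. Summing and using the chain rule gives

$$\sum_{b\subseteq S}[u(S)-u(S-b)]\le u(S)+o(L).\tag{13}$$

The *type* of an observation is the set of blocks that it meets. Let $Y^\tau$ collect the observations of type $\tau$. List the types within $S$ in a fixed order, and put

$$a_\tau=h(Y^\tau\mid\text{observations of earlier types})-h(Y^\tau\mid x).$$

Conditional independence gives $\sum_\tau a_\tau=\phi(S)$. Together with (12) it gives $a_\tau+t\ge0$, so $\phi(S)\ge-o(L)$.

Expand $\phi(S)-\phi(S-b)$ by the chain rule over the types containing $b$, in the same order. Each term is conditioned on $Y_{S-b}$ and on the earlier types containing $b$, hence on all earlier types. By (12), the difference is at most $\sum_{\tau\ni b}(a_\tau+t)$. A type contains at most $r$ blocks, so

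$$\sum_{b\subseteq S}[\phi(S)-\phi(S-b)]\le r\phi(S)+o(L).\tag{14}$$

Now fix $(x,Y)$ and generate a uniformly random order backward, deleting one block at a time. Let $j_0=\lceil\varepsilon K\rceil$, which we may assume is at least $2r$. For $j\ge j_0$ put

$$\theta_j=\binom jr\Big/\binom Kr,\qquad A_j=u(S_j)/\delta_j,\qquad B_j=\phi(S_j)/\theta_j .$$

By (13) and (14), both sequences are submartingales as $j$ decreases, up to errors $o(L)$.

We have $B_K=\iota\ge-o(L)$, and $B_j\le CL$ because $\theta_j\ge1/C$. Let $p$ be the probability that $B_j\ge\iota-\varepsilon L$ for all $j\ge j_0$. Stopping at the first violation, or at $j_0$, gives

$$\iota-o(L)\le(1-p)(\iota-\varepsilon L)+pCL.$$

Hence $p\ge p_0$ for large $n$. For an order without a violation, and $j\ge j_0$,

$$\log\frac{\Lambda_j\mu(x)^{\delta_j}}{\gamma_j(x)}\le\delta_j\iota-\phi(S_j)+o(L)\le(\delta_j-\theta_j)\iota+\varepsilon L+o(L).$$

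Since $0\le\delta_j-\theta_j\le c_r+r^2/K$, this gives (10) when $K\ge2r^2/\varepsilon$. For $j<j_0$ the middle expression is at most $\varepsilon L+o(L)$, so (10) holds there too.

For $j>j_0$,

$$A_{j-1}-A_j=\frac K{j-1}\Big(\frac{u(S_j)}j-[u(S_j)-u(S_{j-1})]\Big).$$

Both terms in the large parentheses lie in $[0,2L/K]$, so the increment has absolute value at most $2L/(\varepsilon K)$. Apply Kolmogorov's inequality to the martingale part, with deviation $\vareps L/2$. It shows that $A_j\ge A_K-\varepsilon L$ for all $j\ge j_0$, except with probability $16/(\varepsilon^4K)$. For large $K$ this probability is at most $\varepsilon p_0$.

This proves (11) for $j\ge j_0$. For smaller $j$, (11) follows from $\mu_j\le1$ and $\delta_j(L-\iota)\le2\varepsilon L$. ∎

### Search with a bounded population

Fix $Y$ and an order. A *run* of width $M$ is the usual particle filter [7]; compare also [1]. Begin with a unit mass $\Gamma_0$ on the empty assignment, and let $\gamma_0=1$. At stage $j$, give every extension $\sigma'$ of every current node $\sigma$ the mass

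$$\Gamma'_j(\sigma')=\Gamma_{j-1}(\sigma)\,\gamma_j(\sigma')/\gamma_{j-1}(\sigma).$$

Let $\hat\Lambda_j$ be the total mass. Draw $M$ nodes independently in proportion to these masses, and give each draw mass $\hat\Lambda_j/M$. This defines $\Gamma_j$, which is zero if $\hat\Lambda_j=0$.

By induction $\mathbb E\Gamma_j=\gamma_j$, and thus $\mathbb E\hat\Lambda_j=\Lambda_j$. For a measure $\Gamma$ we write $\Gamma(f)=\sum_x\Gamma(x)f(x)$.

**LEMMA 4:** Let $0\le f\le1$ and $\lambda_1,\dots,\lambda_K\ge0$. Suppose that $\lambda_j\mu_j(x)\le R\gamma_j(x)$ for all $j$ whenever $f(x)\mu(x)>0$. Then

$$P\big(|\Gamma_K(f)/\Lambda-\mu(f)|>1/n,\ \text{and }\hat\Lambda_j\le\lambda_j\text{ for all }j\big)\le KRn^2/M.$$

**PROOF:** On the support of $\gamma_j$ define

$$F_j(\sigma)=\frac1{\gamma_j(\sigma)}\sum_{x\text{ completing }\sigma}\mu(x)f(x),\qquad V_j=\Gamma_j(F_j).$$

Then $\Gamma'_j(F_j)=V_{j-1}$. Thus $V_j$ is a martingale running from $\mu(f)$ to $\Gamma_K(f)/\Lambda$.

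The hypothesis gives $\lambda_jF_j\le R$. The value of $\hat\Lambda_j$ is determined before the draws at stage $j$. When it is at most $\lambda_j$, the conditional variance of $V_j$ is at most

$$(\hat\Lambda_j/M)\,\Gamma'_j(F_j^2)\le RV_{j-1}/M.$$

Hence $\sum_j1[\hat\Lambda_j\le\lambda_j](V_j-V_{j-1})$ has mean zero and variance at most $KR/M$. Chebyshev's inequality completes the proof. ∎

### Combining the orders

Different assignments may need different orders, and (10) involves unknown totals. We use pilot runs to decide which orders are to account for each assignment.

**PROOF OF THEOREM 3:** Put $R=n^5e^{c_rJ+4\varepsilon L}$ and $M=\lceil e^{c_rJ+5\varepsilon L}\rceil$. A superscript $o$ denotes an order. The algorithm has three steps.

1. Make $n$ independent runs for each order $o$. Let $\lambda_j^o$ be the largest value of $\hat\Lambda_j$ in these runs, and let $\lambda=\max_o\lambda_K^o$.

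2. For an assignment $x$, let $O(x)$ be the set of orders for which
$$\lambda_j^o\,(\gamma(x)/\lambda)^{\delta_j}\le n^3e^{c_rJ+2\varepsilon L}\gamma_j^o(x)\qquad(1\le j\le K).$$
Let $w_o(x)=1/|O(x)|$ for $o\in O(x)$, and $w_o(x)=0$ otherwise. These weights are computed only for assignments produced in step 3.

3. Make one fresh run for each order. Draw the output in proportion to $\Gamma^*(x)=\sum_ow_o(x)\Gamma_K^o(x)$.

If $\lambda$ or $\Gamma^*$ is zero, return any assignment. A node has at most $e^{2L/K}$ extensions, so for large $K$ and $n$ the work is at most $e^{c_rJ+7\varepsilon L}$.

Fix $Y$, and let $\zeta$ be the $\mu$-measure of those $x$ for which $(x,Y)$ is not good. We claim that

$$\|\hat\mu-\mu\|_{TV}\le2\varepsilon+2\zeta+o(1).\tag{15}$$

We may assume $\zeta\le1/2$. With probability $1-o(1)$ the pilot runs satisfy

$$\lambda_j^o\le n^2\Lambda_j^o\ \text{ for all }o,j,\qquad \Lambda/n\le\lambda\le n^2\Lambda.\tag{16}$$

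The upper bounds follow from Markov's inequality. For the lower bound, averaging over orders gives one order for which (10) and (11) both hold on a set of $\mu$-measure at least $p_0/4$. Apply Lemma 4 to the indicator of this set, with $\lambda_j=n^2\Lambda_j$. With probability $1-o(1)$, the first pilot run for that order has $\hat\Lambda_K\ge p_0\Lambda/8\ge\Lambda/n$.

Suppose (16) holds. Then every order satisfying (10) for $x$ belongs to $O(x)$. For good $x$, therefore, at most a fraction $\varepsilon$ of $O(x)$ violates (11). Moreover, if $o\in O(x)$ satisfies (11), then

$$\lambda_j^o\mu_j^o(x)\le e^{2\varepsilon L}n^2\lambda_j^o(\gamma(x)/\lambda)^{\delta_j}\le R\gamma_j^o(x).$$

Let $H\subseteq\Omega$, and let $f_o$ be $1_Hw_o$ restricted to the assignments for which $o$ satisfies (11). Then

$$\sum_o\mu(f_o)\ge\mu(H)-\varepsilon-\zeta .$$

Conditional on the pilot runs, Lemma 4 applies to $f_o$ and the fresh run for $o$. By symmetry among $n+1$ runs, a given fresh total exceeds its pilot maximum with probability at most $1/(n+1)$. Hence, with probability $1-o(1)$, uniformly in $H$,

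$$\Gamma^*(H)/\Lambda\ge\mu(H)-\varepsilon-\zeta-o(1).\tag{17}$$

Put $a=\Gamma^*(H)/\Lambda$ and $s=\Gamma^*(\Omega)/\Lambda$. Since $\sum_ow_o\le1$, we have $\mathbb Es\le1$. Taking $H=\Omega$ in (17) gives

$$\mathbb E(s-1)_+\le\mathbb E(1-s)_+\le\varepsilon+\zeta+o(1).$$

For $0\le a\le s$ and $s>0$, we have $a/s\ge a-(s-1)_+$. Therefore $\hat\mu(H)\ge\mu(H)-2\varepsilon-2\zeta-o(1)$, which proves (15).

Average (15) over $Y$, apply Lemma 3, and replace $\varepsilon$ by $\varepsilon/7$. ∎

**COROLLARY:** Fix $r$ and $\varepsilon>0$. In every model of this section with $n$ large, $|\Omega|^{c_r+\varepsilon}$ operations suffice to find an assignment $\hat x$ such that:

(a) $Z(\hat x)\le Z(x)$ with probability at least $1-\varepsilon$;

(b) $P(\hat x=x)$ is within $\varepsilon$ of the largest value attainable by any estimator.

**PROOF:** Return the cheapest of $k$ independent samples, where $k$ is a large constant. Suppose first that the samples are exact. Given $Y$, they and $x$ are then exchangeable, so (a) fails with probability at most $1/(k+1)$.

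The best conditional probability of recovering $x$ is $\max\mu$. Whenever this is at least $\varepsilon/2$, the samples miss a maximizer with probability at most $(1-\varepsilon/2)^k$. For large $k$, both assertions thus hold with error $\varepsilon/2$. Finally, replace the exact samples by those of Theorem 3, with $J=L$ and error $\varepsilon/(2k)$. ∎

We give three applications.

*Arbitrary layouts.* Let $(d_{jq})$ be any symmetric matrix. Let $f_{ik}=f_0-a\,d_{x(i)x(k)}$ plus independent standard normal noise, with $a>0$ known. The negative log-likelihood is an increasing affine function of the Koopmans–Beckmann cost. With probability $1-\varepsilon$, a layout at least as cheap as the hidden one is found in time $(n!)^{1/4+\varepsilon}$.

*Graph matching.* For two correlated Erdős–Rényi graphs or Gaussian matrices, condition on the first and regard the second as the observations. The sharp recovery thresholds of Wu, Xu and Yu [23] are attained by maximum likelihood, which is a quadratic assignment problem. Wherever exact recovery is statistically possible, it can now be achieved with probability $1-\varepsilon$ in time $(n!)^{1/4+\varepsilon}$.

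*Local functions.* Take $Q=2$ and noiseless observations. Any function of $n$ bits, each of whose outputs depends on at most $r$ inputs, can be inverted at a random input with probability $1-\varepsilon$. The time is $2^{(c_r+\varepsilon)n}$ times a polynomial in the description length, and $1-c_r\sim(\log r)/r$. Savings of this order, and somewhat larger ones, were known for random $r$-CNF formulas [21, 13]. Here the constraint structure is arbitrary.

## VI. CONCLUDING REMARKS

For the two standard random models, a reliable search need visit only about the fourth root of the number of assignments. Within the class of Section IV, a smaller exponent loses a fixed fraction of the attainable gain. When the data come from a hidden assignment, the fourth root suffices for every pairwise structure.

The results have limits. Theorem 2 does not cover bounds that read all interactions among unassigned plants, such as the full Gilmore–Lawler bound, and it is not a lower bound for arbitrary algorithms. The procedure of Section V stores its whole population and gives no certificate of optimality. All the estimates are asymptotic, and we make no claim about running times at the sizes now solved in practice.

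The main case left open is that of an arbitrary distance matrix with flows drawn independently of it. The proof of Theorem 1 covers every matrix whose standardized entries are uniformly bounded and satisfy (3). We do not know whether the exponent 1/4 can be attained without these conditions.
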